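\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Thresholds for inconsistent feasibility with varying averaging parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s has obtained uniform rates of asymptotic regularity for compositions of averaged mappings on a Hilbert space which need not share a fixed point. We determine how far such results survive when the averaging parameters vary during the iteration, staying within a nonincreasing tolerance $\delta_n$ of a fixed value. For $m\geq2$ mappings, each having a fixed point, a uniform rate exists if and only if $\delta_n=o(n^{-1/2})$. For relaxed projections onto $m\geq3$ closed convex sets, with relaxation parameters tending to $1$, the threshold is $(\log\log n/\log n)^{1-1/m}$, up to constant factors. Below it there is a uniform rate. Above it, in infinite dimension, the steps of the iteration may be unbounded, even if one starts at a fixed point of the unrelaxed composition.
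\end{abstract}

\section{Introduction}

A sequence $(x_n)$ in a Hilbert space $X$ is {\it asymptotically regular} with respect to $R:X\to X$ if
$$\lim_{n\to\infty}\|x_n-Rx_n\|=0.$$
A {\it rate of asymptotic regularity} assigns to each $\eps>0$ an index from which on $\|x_n-Rx_n\|\leq\eps$.

Bauschke's zero displacement theorem \cite{Bau03} says that the Picard iterates of a composition of projections onto nonempty closed convex sets have this property, whether or not the sets intersect. It was extended to firmly nonexpansive mappings with approximate fixed points in \cite{BMMW12}, and to averaged ones by Bauschke and Moursi \cite{BauMou20}. Uniform rates were found by Kohlenbach \cite{Koh19} in the first two cases and by Sipo\c s \cite{Sip22} in the third; see \cite{Sip23} for a still larger class. In all these results, the same composition is applied at every step.

Feasibility algorithms, however, usually let the parameters vary. Let $T_1,\ldots,T_m:X\to X$ be nonexpansive mappings, each having a fixed point. For $a\in(0,1)$, put
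$$R_{i,a}:=(1-a)\id+aT_i,\qquad R_a:=R_{m,a}\circ\ldots\circ R_{1,a}.$$
Fix $\alpha\in(0,1)$, write $R:=R_\alpha$, and consider the iteration
\begin{equation}\label{iter}
x_{n+1}:=(R_{m,\alpha_{n,m}}\circ\ldots\circ R_{1,\alpha_{n,1}})x_n,\qquad|\alpha_{n,i}-\alpha|\leq\delta_n,
\end{equation}
where $(\delta_n)$ is nonincreasing and the parameters stay away from $0$ and $1$. For $T_i=2P_{C_i}-\id$ this is the method of cyclic relaxed projections, and $\alpha=1/2$ gives $R=P_{C_m}\circ\ldots\circ P_{C_1}$.

If the $T_i$ have a common fixed point, then \eqref{iter} is asymptotically regular with no further condition on the parameters. Otherwise, the usual perturbation theory \cite{Com04,ComYam15} applies when $R$ has a fixed point and the deviations from $R$ are summable. For inconsistent problems, boundedness of products of relaxed projections has been studied in \cite{Mes96,BauTun26,ReeCen26}, and the behaviour of the cycles as the parameter tends to $0$ in \cite{BCC14,CRW19}. We know of no earlier work which decides whether $\delta_n\to0$ suffices for asymptotic regularity.

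We show that it does not, and we find the speed that is needed. For general nonexpansive $T_i$ and $m\geq2$, a uniform rate of the kind given in \cite{Sip22} exists if and only if $\delta_n=o(n^{-1/2})$ (Theorem~\ref{thm-av}). For projections onto $m\geq3$ sets, the threshold is, up to constant factors,
$$\left(\frac{\log\log n}{\log n}\right)^{H},\qquad\text{where}\quad H:=\frac12+\frac1\pi\arctan\left(\frac\alpha{1-\alpha}\cot\frac\pi m\right)$$
(Theorem~\ref{thm-main}). For $\alpha=1/2$ one has $H=1-1/m$. Thus the zero displacement theorem withstands perturbations of the parameters which are far from summable. On the other hand, in infinite dimension, an under-relaxation which tends to zero a little more slowly can make $\|x_n-x_{n+1}\|$ unbounded, even when $Rx_0=x_0$. We do not determine the critical constant factor, nor the threshold for projections onto two sets.

The threshold for projections comes from upper and lower bounds of the form $\delta n^{c\delta^{1/H}}$. The upper bound, Theorem~\ref{thm-upper}, is proved by averaging over shorter and shorter final segments of the orbit, a device used by Shamir and Zhang \cite{ShaZha13} for subgradient methods. On each segment we freeze the parameters, as in Campanato's approach to elliptic regularity (see \cite{Gia83}). The exponent $H$ then arises from the Fourier estimate of Lemma~\ref{l-sector}. For the lower bound, Theorem~\ref{thm-lower}, we build in Lemma~\ref{l-spiral} a spiral which grows as fast as that estimate permits, and we make the iteration climb it by switching between two values of the parameter.

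\section{Main results}

Hilbert spaces are real unless stated otherwise. Complex inner products are written $(\cdot|\cdot)$ and are linear in the first variable. We fix $m\geq2$ and $\alpha\in(0,1)$. A {\it constant} is a positive number depending only on $m$ and $\alpha$, and the symbols $O$, $\lesssim$, $\gtrsim$, $\asymp$ refer to such constants.

A mapping $S$ is {\it $a$-averaged} if $S=(1-a)\id+aT$ with $T$ nonexpansive. By \cite[Proposition 4.35]{BauCom17}, this holds if and only if, for all $x$ and $y$,
\begin{equation}\label{av}
\|Sx-Sy\|^2\leq\|x-y\|^2-\frac{1-a}a\|(x-Sx)-(y-Sy)\|^2.
\end{equation}
A composition of $k$ such mappings is $\frac{ka}{1+(k-1)a}$-averaged \cite[Proposition 4.46]{BauCom17}.

\begin{definition}
Put $\delta_*:=\min(\alpha,1-\alpha)/2$. A {\bf system} consists of a Hilbert space $X$, nonexpansive mappings $T_1,\ldots,T_m:X\to X$, a point $x_0\in X$ and parameters $\alpha_{n,i}\in[\alpha-\delta_*,\alpha+\delta_*]$. Its orbit $(x_n)$ is given by the recursion in \eqref{iter}.

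The system is {\bf $K$-bounded} if $\|x_0\|\leq K$ and each $T_i$ has a fixed point of norm at most $K$. It is a {\bf projection system} if $T_i=2P_{C_i}-\id$ for nonempty closed convex sets $C_i$.

A {\bf tolerance} is a nonincreasing sequence $(\delta_n)\subseteq[0,\delta_*]$. A system {\bf obeys} it if $|\alpha_{n,i}-\alpha|\leq\delta_n$ for all $n$ and $i$.
\end{definition}

Replacing $T_i$ by $x\mapsto tT_i(x/t)$ and $x_0$ by $tx_0$, where $t>0$, multiplies both $K$ and the orbit by $t$. We call this {\it rescaling}. The passage from $x_n$ to $x_{n+1}$ is a {\it sweep}, and we describe it by
$$y_{n,0}:=x_n,\qquad y_{n,i}:=R_{i,\alpha_{n,i}}y_{n,i-1},\qquad u_{n,i}:=y_{n,i-1}-y_{n,i},\qquad v_n:=x_{n+1}-x_n=-\sum_{i=1}^mu_{n,i}.$$
We regard $u_n:=(u_{n,1},\ldots,u_{n,m})$ as an element of the Hilbert space $X^m$.

\begin{lemma}\label{l-energy}
In a $K$-bounded system obeying $(\delta_n)$ we have, for all $n$,
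$$\|x_n\|^2+\sum_{k<n}\|u_k\|^2\lesssim K^2(n+1),\qquad\|x_{n+1}-Rx_n\|\lesssim\delta_n\|u_n\|.$$
In particular, $\|x_n-Rx_n\|\lesssim K\sqrt{n+1}$.
\end{lemma}

\begin{proof}
Apply \eqref{av} to $y_{k,i-1}$ and to a fixed point $p$ of $T_i$ with $\|p\|\leq K$. For some constant $\gamma$, this gives
$$\|y_{k,i}\|^2\leq\|y_{k,i-1}\|^2-2\ip p{u_{k,i}}-\gamma\|u_{k,i}\|^2\leq\|y_{k,i-1}\|^2-\frac\gamma2\|u_{k,i}\|^2+\frac{2K^2}\gamma.$$
Summation yields the first estimate. By nonexpansiveness,
$$\|x_{n+1}-Rx_n\|\leq\sum_i\|R_{i,\alpha_{n,i}}y_{n,i-1}-R_{i,\alpha}y_{n,i-1}\|=\sum_i\frac{|\alpha_{n,i}-\alpha|}{\alpha_{n,i}}\|u_{n,i}\|,$$
which yields the second. The last claim follows since $\|v_n\|\lesssim\|u_n\|$.
\end{proof}

We shall use the following case of \cite[Theorem 2.8]{Sip22}: {\it in a $K$-bounded system, $(R^nx_0)$ has a rate of asymptotic regularity depending only on $m$, $\alpha$ and $K$.} The bound on $\|x_0-Rx_0\|$ required there is supplied by Lemma~\ref{l-energy}. The next proposition transfers this rate to varying parameters.

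\begin{proposition}\label{p-upper}
In a $K$-bounded system obeying $(\delta_n)$ we have, for all $n\geq1$,
$$\|x_n-Rx_n\|\lesssim\|R^{\lfloor n/2\rfloor}x_0-R^{\lfloor n/2\rfloor+1}x_0\|+\frac K{\sqrt n}\sum_{k<n}\delta_k.$$
\end{proposition}

\begin{proof}
Let $\gamma$ be the coefficient in \eqref{av} for the averaged mapping $R$. Put $r_k:=x_k-Rx_k$ and $e_k:=x_{k+1}-Rx_k$, so that $v_k=e_k-r_k$. For $\Delta:=r_{k+1}-r_k$, inequality \eqref{av} reads $2\ip\Delta{v_k}\geq(1+\gamma)\|\Delta\|^2$. Hence
\begin{equation}\label{quasi}
\|r_{k+1}\|^2-\|r_k\|^2=2\ip\Delta{e_k-v_k}+\|\Delta\|^2\leq2\ip\Delta{e_k}-\gamma\|\Delta\|^2\leq\|e_k\|^2/\gamma.
\end{equation}
Now put $x'_k:=R^kx_0$, $r'_k:=x'_k-Rx'_k$ and $s_k:=\sum_{l<k}\|e_l\|$. Since $\|x_k-x'_k\|\leq s_k$, we have
$$\|x_{k+1}-x'_{k+1}\|^2\leq\|x_k-x'_k\|^2-\gamma\|r_k-r'_k\|^2+s_{k+1}^2-s_k^2.$$
So $\gamma\sum_{k<n}\|r_k-r'_k\|^2\leq s_n^2$, and $\|r_k-r'_k\|\lesssim s_n/\sqrt n$ for some $k$ with $\lfloor n/2\rfloor\leq k<n$. The sequence $(\|r'_k\|)$ is nonincreasing, so \eqref{quasi} and Lemma~\ref{l-energy} give
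$$\|r_n\|\lesssim\|r'_{\lfloor n/2\rfloor}\|+s_n/\sqrt n+K\sqrt n\,\delta_{\lfloor n/2\rfloor}.$$
The same lemma gives $\sum_{k<l}\|u_k\|\lesssim Kl$ for all $l$. As $(\delta_k)$ is nonincreasing, summation by parts yields $s_n\lesssim\sum_{k<n}\delta_k\|u_k\|\lesssim K\sum_{k<n}\delta_k$. Finally, $n\delta_{\lfloor n/2\rfloor}\leq2\sum_{k<n}\delta_k$.
\end{proof}

The matching example imitates magnetic resonance. The orbit first drifts to a distance of order $\sqrt N$ along the axis of a slow rotation, and an oscillating parameter then tips it off that axis.

\begin{proposition}\label{p-res}
For every $N$ larger than some constant and every $\delta\in(0,\delta_*]$, there is a $1$-bounded system of affine mappings on $\R^3$ such that $|\alpha_{n,i}-\alpha|\leq\delta$ for $n<N$, $\alpha_{n,i}=\alpha$ for $n\geq N$, and
$$\|x_N-Rx_N\|\gtrsim\frac{\delta\sqrt N}{(1+\delta\sqrt N)^{1/2}}.$$
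\end{proposition}

\begin{proof}
Write the points of $\R^3$ as $(\xi,z)\in\R\times\mathbb C$. For a constant $\eps\leq1/2$ to be chosen, put
$$a:=\frac\alpha{2-\alpha},\qquad\sigma:=N^{-1/2},\qquad\ell:=\left\lfloor\frac\eps{\sigma(\sigma+\delta)}\right\rfloor,\qquad\mu:=1-a+ae^{\ii/\sqrt\ell}.$$
For large $N$ we have $1\leq\ell\leq N/2$. Let $Q_0$ be the rotation by $\sigma$ in the $(\xi,\re z)$-plane. The mappings $Q:=(1-a)\id+aQ_0$ and $L(\xi,z):=(\xi,\mu z)$ are $a$-averaged. We may therefore define nonexpansive mappings $T_i$ by prescribing the $\alpha$-averaged mappings
$$R_{1,\alpha}:=QL,\qquad R_{2,\alpha}x:=Q^*x+(\sigma,0),\qquad R_{i,\alpha}:=\id\quad(i>2).$$
The second has a fixed point of norm $\sigma/(2a\sin(\sigma/2))\lesssim1$, and the others fix $0$. With $k:=2a(1-a)(1-\cos\sigma)\asymp\sigma^2$, we compute
\begin{align*}
R(\xi,z)&=\big((1-k)\xi+\sigma,\ \mu z-k\re(\mu z)\big),\\
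(R-QL)(\xi,z)&=(0,-a\xi\sin\sigma)+O(\sigma+\sigma^2|\xi|+\sigma|z|).
\end{align*}

Take $x_0:=0$ and $\alpha_{n,2}:=\alpha(1+\tau_n)$, where $\tau_n=\pm\delta$ for $N-\ell\leq n<N$ and $\tau_n=0$ otherwise. All the other parameters equal $\alpha$. Then
\begin{equation}\label{rec}
x_{n+1}=Rx_n+\tau_n(R-QL)x_n.
\end{equation}
Put $\xi_n:=\sigma(1-(1-k)^n)/k$, so that $\sigma\xi_n\asymp1$ for $N/2\leq n\leq N$. Define $z_0:=0$ and $z_{n+1}:=\mu z_n-\tau_na\xi_n\sin\sigma$. Clearly $|z_n|\lesssim\delta\ell$.

For any complex numbers $w_n$ there are signs with $|\sum\pm w_n|\geq\frac12\sum|w_n|$: align either the real or the imaginary parts. Since $|\mu|^2\geq1-1/(4\ell)$, we can thus choose the signs of the $\tau_n$ so that $|z_N|\gtrsim\delta\ell$.

The sequence $(\xi_n,z_n)$ equals $x_n$ for $n\leq N-\ell$. In each of the next $\ell$ sweeps it satisfies \eqref{rec} up to an error
$$O(\sigma^2\delta\ell+\delta\sigma+\delta^2\sigma\ell)=O(\delta(\eps+\sigma)).$$
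Sweeps are nonexpansive, so $\|x_N-(\xi_N,z_N)\|\lesssim\delta\ell(\eps+\sigma)$. None of the implied constants so far depends on $\eps$. Hence, for small $\eps$ and large $N$, the second component $z$ of $x_N$ satisfies $|z|\gtrsim\delta\ell$, and
$$\|x_N-Rx_N\|\geq(|1-\mu|-k)|z|\gtrsim\delta\sqrt\ell\gtrsim\frac\delta{\sqrt{\sigma(\sigma+\delta)}}.$$
It remains to rescale by a constant.
\end{proof}

Finite examples can be merged into a single one by a gliding hump argument.

\begin{lemma}\label{l-glue}
Let $\mathcal S$ be a class of finite-dimensional $1$-bounded systems obeying $(\delta_n)$. Assume that $\|x_N-Rx_N\|$ is unbounded as the system ranges over $\mathcal S$ and $N$ over $\N$. Then there is a $1$-bounded system on a separable Hilbert space which obeys $(\delta_n)$ and in which both $\|x_n-Rx_n\|$ and $\|x_n-x_{n+1}\|$ are unbounded.

This system has each of the following properties if all members of $\mathcal S$ have it: being a projection system; $Rx_0=x_0$; $\alpha_{n,1}=\ldots=\alpha_{n,m}\leq\alpha$ for all $n$.
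\end{lemma}

\begin{proof}
Put $N_0:=0$ and use the parameter $\alpha$ in sweep $0$. Assume that the parameters have been fixed for $n\leq N_{r-1}$. Choose a member of $\mathcal S$ and an index $N_r$ for which $A_r:=\|x_{N_r}-Rx_{N_r}\|$ is large. By Lemma~\ref{l-energy}, a sufficiently large $A_r$ forces $N_r>N_{r-1}$. Adopt the parameters of this member for $N_{r-1}<n<N_r$, and use $\alpha$ for $n=N_r$.

Run the chosen member with the adopted parameters. At time $N_{r-1}+1$, and hence also at time $N_r$, the new orbit is within $O(\sqrt{N_{r-1}+1})$ of the original one. As $\id-R$ is $2$-Lipschitz, the new orbit satisfies $\|x_{N_r}-Rx_{N_r}\|\geq r2^r$ if $A_r$ is large enough.

Rescale the $r$th member by $2^{-r}$ and let the mappings act componentwise on the Hilbert direct sum over $r\geq1$. They are well defined because their fixed points are square summable. The resulting system is $1$-bounded, and $\|x_{N_r}-x_{N_r+1}\|=\|x_{N_r}-Rx_{N_r}\|\geq r$. The three properties are preserved, the first because the projection onto a product acts componentwise.
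\end{proof}

\begin{theorem}\label{thm-av}
Let $m\geq2$, $K>0$ and let $(\delta_n)$ be a tolerance. The orbits of all $K$-bounded systems obeying $(\delta_n)$ have a common rate of asymptotic regularity with respect to $R$ if and only if $\sqrt n\,\delta_n\to0$.

If $\limsup_n\sqrt n\,\delta_n=\infty$, then $\|x_n-Rx_n\|$ is unbounded in one of these systems.
\end{theorem}

\begin{proof}
If $\sqrt n\,\delta_n\to0$, then $\sum_{k<n}\delta_k=o(\sqrt n)$, so Proposition~\ref{p-upper} and the result quoted from \cite{Sip22} give a common rate. Otherwise, Proposition~\ref{p-res} with $\delta:=\delta_N$ rules out such a rate. The last claim follows from the same proposition and Lemma~\ref{l-glue}.
\end{proof}

We turn to projection systems, and assume from now on that $m\geq3$. Put
$$\kappa:=\frac{1-\alpha}\alpha,\qquad\psi:=\arctan\left(\frac1\kappa\cot\frac\pi m\right)\in\left(0,\frac\pi2\right),\qquad\beta:=\frac{2\psi}\pi,\qquad H:=\frac{1+\beta}2.$$
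We work in $X^m$, as is customary in the study of cycles \cite{Bau03,ABRW21}. Define $B:X^m\to X^m$ by
$$(Bu)_i:=\frac12\Big(\kappa u_i+\sum_{l=1}^m\sgn(i-l)u_l\Big),$$
so that $\ip{Bu}u=\frac\kappa2\|u\|^2$. Put
$$\bar x_n:=\frac{x_n+x_{n+1}}2,\qquad w_{n,i}:=\bar x_n-P_{C_i}y_{n,i-1},\qquad f_n:=w_n-Bu_n.$$
From $P_{C_i}y_{n,i-1}=x_n-\sum_{l<i}u_{n,l}-u_{n,i}/(2\alpha_{n,i})$ we get $f_{n,i}=\frac12(\alpha_{n,i}^{-1}-\alpha^{-1})u_{n,i}$. Thus $\|f_n\|\lesssim\delta_n\|u_n\|$ if the system obeys $(\delta_n)$.

\begin{lemma}\label{l-basic}
Consider two projection systems, possibly equal, with the same sets, and mark the quantities of the second by primes. Then, for all $n$ and $k$,
\begin{gather}
\ip{v_n}{\bar x'_k-\bar x_n}+\ip{u_n}{w'_k-w_n}\geq0,\label{vi}\\
\|x_{n+1}-x'_{k+1}\|^2+\frac\kappa2\|u_n-u'_k\|^2\leq\|x_n-x'_k\|^2+\frac2\kappa\|f_n-f'_k\|^2.\label{two}
\end{gather}
Moreover, for $s<t$ and $W:=\{s,\ldots,t-1\}$,
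\begin{equation}\label{var}
\frac1{|W|}\sum_{n,k\in W}\|u_n-u_k\|^2\lesssim\big(\diam\{x_s,\ldots,x_t\}\big)^2+\sum_{n\in W}\|f_n\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The vector $u_{n,i}$ is a positive multiple of $y_{n,i-1}-P_{C_i}y_{n,i-1}$. Hence
$$\ip{u_{n,i}}{P_{C_i}y_{n,i-1}-P_{C_i}y'_{k,i-1}}\geq0,$$
and summing over $i$ gives \eqref{vi}. Adding to \eqref{vi} the same inequality with the two sweeps interchanged, we obtain
$$\|x_{n+1}-x'_{k+1}\|^2-\|x_n-x'_k\|^2+\kappa\|u_n-u'_k\|^2+2\ip{u_n-u'_k}{f_n-f'_k}\leq0,$$
which implies \eqref{two}. For \eqref{var}, sum \eqref{two} over the pairs in $W^2$ with a given difference $n-k$, so that the distances telescope, and then over all differences.
\end{proof}

The next lemma concerns constant parameters. It is a nonlinear form of the Ritt property of products of orthogonal projections, for which see \cite{BadSei16}.

\begin{lemma}\label{l-ritt}
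In a projection system with all parameters equal to $\alpha$ we have, for all $0\leq b<n$,
$$(b+1)\|v_b\|\lesssim D:=\diam\{x_0,\ldots,x_n\}.$$
\end{lemma}

\begin{proof}
Let $b<n$ maximize $(b+1)\|v_b\|$, and call the maximum $S$. If $b\leq1$, then $S\leq2D$, so assume that $b\geq2$. All the $f_l$ vanish. By \eqref{var}, there is an integer $a\in[b/4,b/2]$ with $\sum_{l\leq b}\|u_l-u_a\|^2\lesssim D^2$. By \eqref{two} for consecutive sweeps, $(\|v_l\|)$ is nonincreasing and $\sum_{l\geq a}\|u_{l+1}-u_l\|^2\lesssim\|v_a\|^2$.

Add up \eqref{vi} for the pair of indices $(a,b)$ and for the pairs $(l+1,l)$ with $a\leq l<b$. Using the Cauchy--Schwarz inequality, we get
$$\frac12\sum_{l=a}^{b-1}\ip{v_{l+1}}{v_l+v_{l+1}}\leq\ip{v_a}{\bar x_b-\bar x_a}-\sum_{l=a}^{b-1}\ip{u_{l+1}-u_a}{B(u_{l+1}-u_l)}\lesssim D\|v_a\|.$$
Since $\|v_l\|\geq\|v_{l+1}\|$, for $a\leq l<b$ we also have
$$\tfrac12\ip{v_{l+1}}{v_l+v_{l+1}}\geq\|v_{l+1}\|^2-\tfrac14\|v_{l+1}-v_l\|^2\geq\|v_b\|^2-\tfrac m4\|u_{l+1}-u_l\|^2.$$
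As $\|v_a\|\leq D$, it follows that $b\|v_b\|^2\lesssim D\|v_a\|$. Therefore $S^2\lesssim D(a+1)\|v_a\|\leq DS$.
\end{proof}

The following estimate is the source of the exponent $H$. Put $Y:=\{u\in X^m\mid\sum_iu_i=0\}$.

\begin{lemma}\label{l-sector}
Let $J\geq1$, $\eta\geq0$ and $U_0,\ldots,U_J\in Y$ be such that, for all $0\leq j<k\leq J$,
$$\sum_{l=j+1}^k\ip{U_l-U_j}{B(U_l-U_{l-1})}\leq\eta^2(k-j).$$
Then $\|U_J-U_0\|\lesssim\eta J^H$.
\end{lemma}

\begin{proof}
The complexification of $Y$ is the orthogonal sum, over the $m$th roots of unity $\zeta\neq1$, of the spaces of vectors of the form $u=(\zeta^iy)_i$. For such a vector, comparing consecutive coordinates shows that $2Bu-(\kappa+\frac{\zeta+1}{\zeta-1})u$ has all its coordinates equal, so it is orthogonal to $Y$. The number $\frac{\zeta+1}{\zeta-1}$ is purely imaginary, of modulus at most $\cot(\pi/m)$. Hence every nonzero $u$ in the complexification of $Y$ satisfies
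\begin{equation}\label{angle}
|\arg(Bu|u)|\leq\psi=\frac{\beta\pi}2,\qquad|(Bu|u)|\geq\frac\kappa2\|u\|^2.
\end{equation}

Put $\Delta_l:=U_l-U_{l-1}$ for $1\leq l\leq J$, and $\Delta_l:=0$ for all other integers $l$. By hypothesis, for all integers $j$ and all $\tau\geq1$,
$$\sum_{j<s\leq l\leq j+\tau}\ip{\Delta_s}{B\Delta_l}\leq\eta^2\,\big|\{j+1,\ldots,j+\tau\}\cap\{1,\ldots,J\}\big|.$$
With $\rho_t:=\sum_s\ip{\Delta_s}{B\Delta_{s+t}}$, summation over $j$ gives
\begin{equation}\label{fejer}
\sum_{t\geq0}(\tau-t)_+\,\rho_t\leq\eta^2\tau J.
\end{equation}

Put $r:=J/(J+1)$ and write $(1-rz)^{\beta-1}=\sum_{t\geq0}a_tz^t$. The ratios $a_{t+1}/a_t=r(t+1-\beta)/(t+1)$ increase to $r<1$. So $(a_t)$ is positive, convex and exponentially decaying, and
$$a_t=\sum_{\tau\geq1}(\tau-t)_+(a_{\tau-1}-2a_\tau+a_{\tau+1}).$$
Multiply \eqref{fejer} by these nonnegative second differences and sum over $\tau$. With $\widehat\Delta(\omega):=\sum_l\Delta_le^{-\ii l\omega}$, and since $a_0=1$, we obtain
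$$\eta^2J\geq\sum_{t\geq0}a_t\rho_t=\frac1{2\pi}\int_{-\pi}^\pi\re\left[(1-re^{\ii\omega})^{\beta-1}\big(B\widehat\Delta(\omega)\big|\widehat\Delta(\omega)\big)\right]d\omega.$$

Let $\theta:=|\arg(1-re^{\ii\omega})|<\pi/2$. By \eqref{angle}, the argument of the bracket is at most $\frac\pi2-(1-\beta)(\frac\pi2-\theta)$ in absolute value. Its cosine is therefore at least
$$(1-\beta)\cos\theta\geq\frac{(1-\beta)(1-r)}{|1-re^{\ii\omega}|}.$$
As $1-r\leq|1-re^{\ii\omega}|\leq1-r+|1-e^{\ii\omega}|$, the integrand is at least a constant times
$$\frac{(1-r)^{1+\beta}}{|1-re^{\ii\omega}|^2}\|\widehat\Delta(\omega)\|^2\gtrsim J^{-1-\beta}\Big|\sum_{t=0}^{2J-1}e^{\ii t\omega}\Big|^2\|\widehat\Delta(\omega)\|^2.$$
By Parseval's identity,
$$\eta^2J^{2+\beta}\gtrsim\sum_{j\in\mathbb Z}\Big\|\sum_{j<l\leq j+2J}\Delta_l\Big\|^2\geq J\|U_J-U_0\|^2.$$
Since $1+\beta=2H$, this is the claim.
\end{proof}

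\begin{theorem}\label{thm-upper}
There are constants $c_1$, $c_2$ with the following property. In every $K$-bounded projection system obeying a tolerance $(\delta_n)$ we have, for all $n\geq2$ and with $\delta:=\delta_{\lfloor n/2\rfloor}$,
$$\|x_n-Rx_n\|\lesssim K\left(n^{-c_1}+\delta\,n^{c_2\delta^{1/H}}\right).$$
\end{theorem}

\begin{proof}
By rescaling, assume that $K=1$. Let $q\geq2$ be an integer constant to be chosen, and let $J$ be the largest integer with $q^J\leq n/2$. For $0\leq j\leq J$, put $L_j:=q^{J-j}$, $W_j:=\{n-L_j+1,\ldots,n\}$ and
$$M_j:=\Big(\frac1{L_j}\sum_{t\in W_j}\|u_t\|^2\Big)^{1/2},\qquad E_j:=\frac{\diam\{x_{n-L_j+1},\ldots,x_{n+1}\}}{\sqrt{L_j}},\qquad\eta_j:=E_j+\delta M_j.$$
Also put $M_j^*:=1+\max_{l\leq j}M_l$. We have $\|f_t\|\lesssim\delta\|u_t\|$ on $W_0$, and $\eta_{j+1}\leq\sqrt q\,\eta_j$. By Lemma~\ref{l-energy}, $\|x_n-Rx_n\|\lesssim\eta_J$.

We first bound $\eta_j$ in terms of $M_j^*$. Let $j<J$, and let $(x'_t)$ be the Picard orbit of $R$ which agrees with $(x_t)$ at the first index of $W_j$. By \eqref{two}, from that index up to $n+1$ we have $\|x_t-x'_t\|\lesssim\delta M_j\sqrt{L_j}$. So this part of $(x'_t)$ has diameter $O(\eta_j\sqrt{L_j})$. By Lemma~\ref{l-ritt}, $\|v'_t\|\lesssim\eta_j/\sqrt{L_j}$ for $t\in W_{j+1}$. Consequently
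$$E_{j+1}\lesssim q^{-1/2}\eta_j+q^{1/2}\delta M_j,$$
with an implied constant independent of $q$. Fix $q$ so large that $E_{j+1}\leq E_j/2+O(\delta M_j)$. Lemma~\ref{l-energy} gives $E_0,M_0\lesssim1$, and hence
\begin{equation}\label{eta}
\eta_j\lesssim2^{-j}+\delta M_j^*.
\end{equation}

Next, let $\bar u_j$ and $\bar w_j$ be the means of $u_t$ and $w_t$ over $W_j$. By \eqref{var}, the mean of $\|u_t-\bar u_j\|^2$ over $W_j$ is $O(\eta_j^2)$. Since $w_t=Bu_t+f_t$, so is the mean of $\|w_t-\bar w_j\|^2$. Let $U_j$ be the orthogonal projection of $\bar u_j$ onto $Y$. The sum of the coordinates of $\bar u_j$ is minus the mean of $v_t$, whose norm is at most $E_j$. Recalling that $W_{j+1}$ is a fixed proportion of $W_j$, we get
\begin{equation}\label{close}
\|\bar u_j-U_j\|,\ \ \|\bar w_j-BU_j\|,\ \ \|U_{j+1}-U_j\|,\ \ \big|M_j-\|U_j\|\big|\ \lesssim\ \eta_j.
\end{equation}

Let $k\geq j-1$. Average \eqref{vi} over the first sweep in $W_j$ and the second in $W_k$. The second term becomes $\ip{\bar u_j}{\bar w_k-\bar w_j}+O(\eta_j^2)$. If $z$ is the mean of $\bar x_t$ over $W_k$, the first term becomes
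$$\frac1{L_j}\sum_{t\in W_j}\ip{v_t}{z-\bar x_t}=\frac{\|x_{n-L_j+1}-z\|^2-\|x_{n+1}-z\|^2}{2L_j}\leq\frac q2E_{\min(j,k)}^2.$$
Thus $\ip{\bar u_j}{\bar w_k-\bar w_j}\geq-O(\eta_{\min(j,k)}^2)$. For $j<k$ and $\eta:=\max_{j\leq l\leq k}\eta_l$, it follows that
$$\sum_{l=j+1}^k\ip{\bar u_l-\bar u_j}{\bar w_l-\bar w_{l-1}}=\sum_{l=j+1}^k\ip{\bar u_l}{\bar w_l-\bar w_{l-1}}-\ip{\bar u_j}{\bar w_k-\bar w_j}\leq O(\eta^2(k-j)).$$
By \eqref{close}, replacing each $\bar u_l$ by $U_l$ changes the sum on the left by $O(\eta^2(k-j))$. The same is true when we then replace each $\bar w_l$ by $BU_l$, because for $g_l:=\bar w_l-BU_l$ we have
$$\sum_{l=j+1}^k\ip{U_l-U_j}{g_l-g_{l-1}}=\ip{U_k-U_j}{g_k}-\sum_{l=j+1}^k\ip{U_l-U_{l-1}}{g_{l-1}}.$$
This reasoning applies to every subinterval of $[j,k]$, so Lemma~\ref{l-sector} gives $\|U_k-U_j\|\lesssim\eta(k-j)^H$. By \eqref{eta} and \eqref{close}, there is a constant $A$ such that
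\begin{equation}\label{boot}
M_k^*\leq M_j^*+A(k-j)^H(2^{-j}+\delta M_k^*)\qquad(0\leq j<k\leq J).
\end{equation}

Put $c_1:=\log2/\log q$, so that $2^{-J}\lesssim n^{-c_1}$. If $\delta=0$, the theorem follows from \eqref{eta}. If $\delta$ exceeds a given constant, it follows from Lemma~\ref{l-energy}, provided that $c_2$ is large. We may therefore assume that $\delta$ is positive and small.

Put $j_0:=\lceil\log_2(1/\delta)\rceil$. For $k\leq\min(j_0,J)$, summing \eqref{boot} over consecutive indices gives $M_k^*\leq M_0^*+2A+A\delta j_0M_k^*$, so $M_k^*\lesssim1$. For $j\geq j_0$ we have $2^{-j}\leq\delta M_k^*$, so \eqref{boot} gives $M_k^*\leq2M_j^*$ whenever $k-j\leq(4A\delta)^{-1/H}$. Hence $M_J^*\lesssim n^{c_2\delta^{1/H}}$ for a constant $c_2$, and \eqref{eta} with $j=J$ finishes the proof.
\end{proof}

We now show that the second term in this bound has the right form. The construction starts from a discrete, exponentially weighted relative of the analytic fractional Brownian motion of \cite{Unt09}, with Hurst index $H$, on which we superimpose a small zigzag.

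\begin{lemma}\label{l-spiral}
Let $h>0$ be smaller than a suitable constant. Put $\psi_j:=\psi-h+(-1)^jh$ and
$$G_j(z,z'):=\re\big(e^{\ii\psi_j}(z'|z)\big).$$
There are a number $\lambda\in(1,2]$ with $\log\lambda\gtrsim h^{1/H}$ and vectors $z_0,z_1,\ldots$ in a complex Hilbert space, with $\|z_j\|\asymp\lambda^j$, such that for all $j\geq0$ and all $z$ in the segment $[z_{j-1},z_j]$ (where $z=z_0$ if $j=0$),
\begin{align}
G_j(z,z_k-z_j)&\gtrsim h^2\lambda^{2j}&&(k>j),\label{future}\\
G_j(z,z_{j-1}-z_j)&\asymp h^2\lambda^{2j}&&(j\geq1),\label{edge}\\
G_j(z,z_k-z_j)&\geq-O\big((j-k)^2h^2\lambda^{2j}\big)&&(0\leq k<j).\label{past}
\end{align}
\end{lemma}

\begin{proof}
Put
$$\eps:=\frac1{10},\qquad\vp:=\frac\pi2-\psi-h,\qquad\theta:=(\eps h)^{1/H},\qquad\rho:=1+\eps^2h^2,\qquad\lambda:=\rho e^\theta.$$
The symbol $o(\cdot)$ refers to $h\to0$, uniformly in all indices. Since $H<1$, we have $\theta=o(h)$.

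Write $(1-z)^{-\beta}=\sum_{t\geq0}b_tz^t$, where $b_t>0$. The function
$$p(\omega):=2\re\big(e^{\ii\vp}(1-e^{-\ii\omega})^{-\beta}\big)$$
is integrable on $[-\pi,\pi]$, and it is nonnegative because $|\vp|+\beta\pi/2<\pi/2$. In $L^2(p(\omega)\,d\omega/2\pi)$, the functions $\chi_l(\omega):=e^{\ii l\omega}$, for $l\in\mathbb Z$, satisfy
$$\|\chi_l\|^2=2\cos\vp,\qquad(\chi_k|\chi_l)=e^{\ii\vp}b_{k-l}\quad(k>l).$$
It follows that
$$\Big\|\sum_{l\leq j}e^{\theta l}\chi_l\Big\|^2=A^2e^{2\theta j},\qquad\text{where}\quad A^2:=\frac{2\cos\vp}{(1-e^{-2\theta})(1-e^{-\theta})^\beta}.$$
So the vectors $\gamma_j:=A^{-1}\sum_{l\leq j}e^{\theta l}\chi_l$ satisfy $\|\gamma_j\|=e^{\theta j}$ and
\begin{equation}\label{gamma}
\|\gamma_j-\gamma_{j-1}\|^2\leq2\theta^{1+\beta}e^{2\theta j}=2\eps^2h^2e^{2\theta j},\qquad(\gamma_k-\gamma_j|\gamma_l)\in e^{\ii\vp}[0,\infty)\quad(l\leq j<k).
\end{equation}
Write $(\gamma_j-\gamma_{j-1}|\gamma_{j-1})=e^{\ii\vp}N_j$. Then $0\leq2N_j\cos\vp\leq\|\gamma_j\|^2-\|\gamma_{j-1}\|^2$, so $N_j\lesssim\theta e^{2\theta j}$.

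Now define
$$\nu_j:=1+(-1)^j\,\ii\eps h\,e^{-\ii(\psi-h)},\qquad z_j:=\rho^j\nu_j\gamma_j.$$
Then $\|z_j\|\asymp\lambda^j$ and $\|z_j-z_{j-1}\|\lesssim h\lambda^j$. It suffices to prove \eqref{future} and \eqref{edge} at the endpoints $z=z_l$, where $l\in\{j-1,j\}$. The number $\Gamma:=\rho^{j+l}\bar\nu_l(\gamma_j|\gamma_l)$ satisfies $|\Gamma|=(1+o(1))\lambda^{2j}$ and $|\arg\Gamma|\leq2\eps h$, and
$$(z_k-z_j|z_l)=(\nu_k-\nu_j)\Gamma+(\rho^{k-j}-1)\nu_k\Gamma+\rho^{k+l}\nu_k\bar\nu_l(\gamma_k-\gamma_j|\gamma_l).$$
Let $I_1$, $I_2$, $I_3$ be the contributions of these three terms to $\lambda^{-2j}G_j(z_l,z_k-z_j)$. If $k-j$ is even, then $I_1=0$. If it is odd, then
$$I_1=(2+o(1))\,\eps h\sin\big(h+(-1)^j\arg\Gamma\big)\in[\eps h^2,3\eps h^2].$$
In both cases $I_2=(\rho^{k-j}-1)(\cos\psi+o(1))$. Moreover,
\begin{equation}\label{phase}
\frac\pi2-4h\leq\arg\big(e^{\ii(\psi_j+\vp)}\nu_k\bar\nu_l\big)\leq\frac\pi2.
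\end{equation}

For $k>j$ we have $I_1\geq0$ and $I_2\gtrsim h^2$, while $I_3\geq0$ by \eqref{gamma} and \eqref{phase}. This proves \eqref{future}.

For $k=j-1$ we have $|I_2|\leq2\eps^2h^2$. The product $(\gamma_j-\gamma_{j-1}|\gamma_l)$ equals either $e^{\ii\vp}N_j$ or $e^{\ii\vp}N_j+\|\gamma_j-\gamma_{j-1}\|^2$. So \eqref{gamma} and \eqref{phase} give
$$|I_3|\leq O(\theta h)+(2+o(1))\eps^2h^2\leq3\eps^2h^2.$$
As $\eps>5\eps^2$, this proves \eqref{edge}.

Finally, let $k<s\leq j$. Then $|\psi_j-\psi_s|\leq2h$ and $\|z-z_s\|\lesssim(j-k)h\lambda^j$, so
$$G_j(z,z_{s-1}-z_s)\geq G_s(z_s,z_{s-1}-z_s)-O\big((j-k)h^2\lambda^{2j}\big).$$
The first term on the right is positive by \eqref{edge}. Summing over $s$ gives \eqref{past}.
\end{proof}

\begin{theorem}\label{thm-lower}
There are constants $c_3$, $c_4$ with the following property. Let $0<\delta\leq c_3$ and $n\geq\delta^{-13}$. Then there is a finite-dimensional $1$-bounded projection system with $Rx_0=x_0$, whose parameters satisfy $\alpha_{k,1}=\ldots=\alpha_{k,m}\in[\alpha-\delta,\alpha]$ for all $k$ and equal $\alpha$ for $k\geq n$, such that
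$$\max_{k\leq n}\|x_k-Rx_k\|\gtrsim\delta\,n^{c_4\delta^{1/H}}.$$
\end{theorem}

\begin{proof}
Put $\zeta:=e^{2\pi\ii/m}$ and, for $a\in(0,1)$, $g_a:=(1-a+\ii a\cot(\pi/m))^{-1}$. A direct computation gives
\begin{equation}\label{g}
\zeta\big(1-(1-2a)g_a\big)=1-g_a.
\end{equation}
The function $a\mapsto\arg\bar g_a$ has positive derivative and takes the value $\psi$ at $\alpha$. Let $h$ be a sufficiently small constant multiple of $\delta$. Then there is an $\alpha'\in[\alpha-\delta,\alpha]$ with $\arg\bar g_{\alpha'}=\psi-2h$, and $|g_\alpha-g_{\alpha'}|\asymp h$. Put $a_j:=\alpha$ for even $j$ and $a_j:=\alpha'$ for odd $j$.

Take $\lambda$ and $(z_j)$ from Lemma~\ref{l-spiral}. Let $J\geq1$ be an integer to be chosen, and let $Z$ be the complex span of $z_0,\ldots,z_J$, regarded as a real Hilbert space. In $Z$ we have
$$\ip{g_{a_j}z}{z'}=|g_{a_j}|\,G_j(z,z').$$

We first define the sets. Let $A$ be a large constant, and let $q\geq2$ be a constant which is large in terms of $A$. Put
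$$M:=\lambda^J,\qquad\ell:=(JM/h)^2,\qquad\ell_j:=\ell q^{J-j}.$$
Choose $d_1,\ldots,d_J\in\R^J$ with
$$\|d_j\|=\ell_j,\qquad\ip{d_j}{d_k}=-A(j-k)\ell_j^2\quad(k<j).$$
This is possible because the off-diagonal entries of the normalized Gram matrix are $-A|j-k|q^{-|j-k|}$, and for large $q$ their absolute values sum to at most $1/2$ in each row. For the same reason, all real $t_j$ satisfy
\begin{equation}\label{riesz}
\Big\|\sum_jt_jd_j\Big\|^2\geq\frac{\ell^2}2\sum_jt_j^2.
\end{equation}
In $X:=\R^J\oplus Z$, put
$$p_j:=(d_1+\ldots+d_j,\,z_j),\qquad C:=\operatorname{conv}\{p_0,\ldots,p_J\},\qquad V(\xi,z):=(\xi,\zeta z),\qquad C_i:=V^{1-i}C.$$
As $V$ is orthogonal and $V^m=\id$, we have $R_a=\Phi_a^m$, where $\Phi_a$ is the nonexpansive mapping
$$\Phi_a:=V\circ\big((1-2a)\id+2aP_C\big).$$

Take $x_0:=p_0-(0,g_\alpha z_0)$. By \eqref{future} with $j=0$, we have $P_Cx_0=p_0$. By \eqref{g}, $\Phi_\alpha x_0=x_0$, so $Rx_0=x_0$. The system is $O(1)$-bounded, and a final rescaling by a constant will make it $1$-bounded.

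We next show that the parameter $a_j$ drives the orbit along the edge from $p_{j-1}$ to $p_j$. Fix $1\leq j\leq J$, and write $a:=a_j$ and $g:=g_a$. For $s\in[0,1]$, put
\begin{gather*}
c(s)=(\xi(s),z(s)):=(1-s)p_{j-1}+sp_j,\qquad F(s):=\ip{gz(s)}{z_{j-1}-z_j},\\
\nu(s):=\big(F(s)\ell_j^{-2}d_j,\ gz(s)\big),\qquad b(s):=c(s)-\nu(s).
\end{gather*}
By \eqref{edge}, $F(s)\asymp h^2\lambda^{2j}$. The vector $\nu(s)$ is orthogonal to $p_j-p_{j-1}$. For $k<j-1$, \eqref{past} gives
$$\ip{\nu(s)}{p_k-p_{j-1}}\geq F(s)\left(A\,\frac{(j-k)(j-k-1)}2-O\big((j-k)^2\big)\right)\geq0$$
if $A$ is large. For $k>j$, \eqref{future} gives
$$\ip{\nu(s)}{p_k-p_j}\geq\ip{gz(s)}{z_k-z_j}-F(s)A\sum_{t\geq1}tq^{-2t}\geq0$$
if $q$ is large. So $\ip{\nu(s)}{p_k-c(s)}\geq0$ for all $k$, which means that $P_Cb(s)=c(s)$. By \eqref{g},
$$\Phi_ab(s)=b(s)+\big(2aF(s)\ell_j^{-2}d_j,\,0\big).$$

Define $s_0:=0$, and $s_{t+1}:=s_t+2aF(s_t)\ell_j^{-2}$ as long as $s_t\leq1$. Since $\ell_j\geq M$, the affine mapping $s\mapsto b(s)-(\xi(s),0)$ is bounded by $O(M)$ on $[0,1]$, and hence is $O(M)$-Lipschitz. Whenever $s_{t+1}\leq1$, we thus have
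$$\|\Phi_ab(s_t)-b(s_{t+1})\|\lesssim M(s_{t+1}-s_t).$$
These errors add up to $O(M)$. Let $n_j$ be the largest integer for which $s_{mn_j}$ is defined and at most $1$. Then $n_j\lesssim\ell_j^2/h^2$ and $(1-s_{mn_j})\ell_j\lesssim M$. By nonexpansiveness,
$$\|R_{a_j}^{n_j}p_{j-1}-p_j\|\lesssim M.$$

Starting from $x_0$, perform $n_j$ sweeps with parameter $a_j$, successively for $j=1,\ldots,J$. With $N:=n_1+\ldots+n_J$, we get $\|x_N-p_J\|\lesssim JM$. Perform one more sweep with parameter $\alpha'$, and use $\alpha$ from then on.

It remains to estimate the displacements at $x_N$ and $x_{N+1}$. Denote the second component of $y\in X$ by $y^Z$. By \eqref{riesz}, every $c\in C$ satisfies
$$\|c^Z-z_J\|\lesssim M\sqrt J\,\ell^{-1}\|c-p_J\|.$$
Suppose that $\|y-p_J\|\lesssim JM$ and $a\in\{\alpha,\alpha'\}$. Then $P_Cy$ and $\Phi_ay$ are also within $O(JM)$ of $p_J$. By the choice of $\ell$, we have $(P_Cy)^Z=z_J+O(h^2)$. Putting $z_a^*:=(1-g_a)z_J$, we get from \eqref{g} that $(\Phi_ay)^Z-z_a^*=\zeta(1-2a)(y^Z-z_a^*)+O(h^2)$. After $m$ steps,
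\begin{equation}\label{end}
(R_ay)^Z-z_a^*=(1-2a)^m(y^Z-z_a^*)+O(h^2).
\end{equation}
For $y=x_N$ and $a=\alpha'$, with $\tau:=(1-2\alpha')^m$, this reads
$$(x_{N+1}^Z-z_\alpha^*)-\tau(x_N^Z-z_\alpha^*)=(1-\tau)(g_\alpha-g_{\alpha'})z_J+O(h^2).$$
The right-hand side has norm $\gtrsim hM$. Hence $\|y^Z-z_\alpha^*\|\gtrsim hM$ for some $y\in\{x_N,x_{N+1}\}$. For this $y$, \eqref{end} with $a=\alpha$ gives
$$\|y-Ry\|\gtrsim hM=h\lambda^J.$$

Finally, $N+1\lesssim J^4M^4q^{2J}h^{-6}$ and $M\leq2^J$, so $N+1\leq e^{A'J}h^{-6}$ for a constant $A'$. Choose $J:=\lfloor\log n/(2A')\rfloor$. If $c_3$ is small, then $J\geq1$ and $h^{-6}\leq\sqrt n$, so $N+1\leq n$. Moreover, $J\log\lambda\gtrsim\delta^{1/H}\log n$, as required.
\end{proof}

The two bounds together locate the threshold for projections.

\begin{theorem}\label{thm-main}
Let $m\geq3$ and $\alpha\in(0,1)$. Put, for $n\geq3$,
$$H:=\frac12+\frac1\pi\arctan\left(\frac\alpha{1-\alpha}\cot\frac\pi m\right),\qquad\vartheta_n:=\left(\frac{\log\log n}{\log n}\right)^H,$$
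so that $H=1-1/m$ when $\alpha=1/2$. There are $0<\Lambda_-<\Lambda_+<\infty$, depending only on $m$ and $\alpha$, such that the following hold for every tolerance $(\delta_n)$ and every $K>0$.
\begin{enumerate}
\item[(i)] If $\limsup_n\delta_n/\vartheta_n<\Lambda_-$, then the orbits of all $K$-bounded projection systems obeying $(\delta_n)$ have a common rate of asymptotic regularity with respect to $R$.
\item[(ii)] If $\limsup_n\delta_n/\vartheta_n>\Lambda_+$, then there is a $K$-bounded projection system on a separable Hilbert space which obeys $(\delta_n)$, satisfies $Rx_0=x_0$ and $\alpha_{n,1}=\ldots=\alpha_{n,m}\leq\alpha$ for all $n$, and has
$$\sup_n\|x_n-Rx_n\|=\sup_n\|x_n-x_{n+1}\|=\infty.$$
\end{enumerate}
\end{theorem}

\begin{proof}
For $\delta=\Lambda\vartheta_n$ and $c>0$, we have
$$\delta\,n^{c\delta^{1/H}}=\Lambda(\log\log n)^H(\log n)^{c\Lambda^{1/H}-H}.$$
Choose $\Lambda_-<\Lambda_+$ with $c_2(2\Lambda_-)^{1/H}<H<c_4\Lambda_+^{1/H}$.

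In case (i), $\delta_{\lfloor n/2\rfloor}\leq2\Lambda_-\vartheta_n$ for all large $n$. So the bound of Theorem~\ref{thm-upper}, which depends only on $m$, $\alpha$, $K$ and the tolerance, tends to $0$.

In case (ii), there are arbitrarily large $n$ with $\delta:=\Lambda_+\vartheta_n\leq\delta_n$. For such $n$, once they are large enough, Theorem~\ref{thm-lower} applies. Its systems obey the tolerance, since the latter is nonincreasing, and their displacements are unbounded as $n\to\infty$. Lemma~\ref{l-glue} and a rescaling give the required system.
\end{proof}

\end{document}
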